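# Local segmentation in the discrete sign problem: sharp window sizes and sampling rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete sign problem asks for a real vector of length $N$, with Fourier support of length $\tau+1$, given its magnitudes. The algorithm of Leshem, Raz, Jaffe and Nadler first uses a few neighbouring magnitudes to declare pairs of consecutive signs equal. We determine the limits of all such local rules. Our first results concern Gaussian signals with a flat spectrum and a fixed ratio $\tau/N$. To find every sign change with high probability, the optimal window has $(1+o(1))\log N/\gamma$ samples. To declare a positive fraction of the pairs without error, it has only $(1+o(1))\log\log N/(2\gamma_*)$ samples. Both constants are explicit, and they differ exactly above twice the Nyquist rate. We then consider rules with a fixed window that must be correct for every signal. To always produce the $2\tau$ equations required by the known recovery guarantee, the best such rule needs $(\pi/d+o(1))\tau^2/\log\tau$ samples. Here $d$ is the least degree of a certain two-valued polynomial on the window.

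## 1. Introduction

Recovering a real band-limited signal from unsigned samples is a basic instance of phase retrieval. Thakur [15] proved uniqueness above twice the Nyquist rate and gave a reconstruction whose error decays exponentially in the number of samples used. In the worst case the problem is severely unstable [1, 4]. For signals with compactly supported generators, one can recover short pieces and join them [5]. Band-limited signals lack this structure, since a short block of samples can take arbitrary values.

Leshem, Raz, Jaffe and Nadler [8] studied the finite dimensional problem. They observed that one need not locate all sign changes. An *over-segmentation*, namely a division into $M$ intervals on each of which the sign is constant, reduces recovery to a linear system when $N>2\tau+M$. They proposed two rules for finding one. The first uses two adjacent magnitudes and the norm of the signal. It never errs, and was shown to suffice at a high but unspecified sampling rate. The second is a heuristic based on local minima.

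Both rules are local. This leaves two questions: how much can be gained by a better local rule, and is over-segmentation really easier than complete segmentation? We answer both with matching upper and lower bounds. We know of no earlier lower bounds for general local rules.

Section 3 treats Gaussian signals with a flat spectrum, at any fixed sampling rate above the Nyquist rate. Over-segmentation needs a window of order $\log\log N$ (Theorem 1), and complete segmentation needs one of order $\log N$ (Theorem 2). We find both leading constants. Thus the relaxation introduced in [8] shortens the window exponentially, but no bounded window suffices.

The two thresholds have different causes. Complete segmentation is limited by single samples close to zero. Over-segmentation is limited by the pattern $+\,+\,-\,-$, repeated across the window. The main work is to show that no other pattern is exponentially harder to exclude.

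Section 4 treats rules with a fixed window that are correct for every signal. Theorem 3 gives their optimal number of samples, which is of order $\tau^2/\log\tau$, with its leading constant. The first rule of [8] turns out to be asymptotically optimal among two-sample rules. Section 5 gives the consequences for sign recovery.

Our tools are classical. We use Dolph's Chebyshev filter [6], and the constant $\gamma$ below is the one that governs the extreme eigenvalues of the prolate matrix [12]. One step adapts the proof of Szegő's theorem [13], by which finitely valued sequences with a spectral gap are periodic; see also [2]. Theorem 3 uses the sharp Remez inequality of Tikhonov and Yuditskii [14].

## 2. Problem Setup

*Notation.* Products of vectors are entry-wise, $u\cdot y=\sum_j u_jy_j$, and $\mathrm i=\sqrt{-1}$. We write $T_n$ for the Chebyshev polynomial of degree $n$ and $\Delta$ for the forward difference. Logarithms are natural. "With high probability" means with probability tending to one as $N\to\infty$.

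*Signals.* Let $\tau$ be even and $N>\tau$. The signal space $V$ consists of the vectors $\mathbf F$ with entries $F_j=F(2\pi j/N)$, where $F$ is a real trigonometric polynomial of degree at most $\tau/2$. It has dimension $\tau+1$. Indices are taken modulo $N$.

*Local rules.* Edge $j$ is the pair $(j,j+1)$. For even $w$ let
$$J=\{1-w/2,\dots,w/2\}.$$
A *rule of width $w$* decides whether to *link* edge $j$ from the magnitudes $(|F_{j+k}|)_{k\in J}$ and the Euclidean norm $\|\mathbf F\|$. The decision may be any measurable function of these data, and may depend on $j$, $N$ and $\tau$. The two rules of [8] have widths $2$ and $6$.

*Errors.* A link is *false* if $F_jF_{j+1}<0$. An unlinked edge is *missed* if $F_jF_{j+1}>0$. An over-segmentation has no false links, and a complete segmentation has no missed edges either. Apart from the edge $(N-1,0)$, a division into $M$ segments has $N-M$ links. The condition of [8] therefore asks for more than $2\tau$ links.

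## 3. Window sizes for random signals

In this section we make the following assumption. All proofs are in the appendix.

**A1** *Flat Gaussian spectrum.* The ratio $\rho\in(0,1)$ is fixed and $\tau=2\lfloor\rho N/2\rfloor$. The signal is an isotropic centred Gaussian vector in $V$, scaled so that $\mathbb EF_j^2=1$.

Put $\alpha=\pi\rho$. Let $g$ be the even $2\pi$-periodic function that vanishes on $[0,\alpha]$ and satisfies
$$g(\theta)=\operatorname{arccosh}\frac{\sin(\theta/2)}{\sin(\alpha/2)},\qquad \alpha\le\theta\le\pi .$$
Define
$$\gamma=g(\pi)=\log\cot\frac{\pi\rho}4,\qquad \gamma_*=g\big(\min\{\pi,\ \tfrac\pi2+\alpha\}\big).\tag{1}$$

**Theorem 1 (over-segmentation).** *Assume A1, and fix $\varepsilon\in(0,1)$ and $\beta>0$.*

*(a) Let $w\le(1-\varepsilon)\dfrac{\log\log N}{2\gamma_*}$. Uniformly over rules of width $w$, the probability of making at least $\beta N$ links, none of them false, tends to zero.*

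*(b) Let $w$ be the least even integer above $(1+\varepsilon)\dfrac{\log\log N}{2\gamma_*}$. With high probability, the rule in Table 1 makes no false link and misses $o(N)$ edges.*

**Theorem 2 (complete segmentation).** *Assume A1 and fix $\varepsilon\in(0,1)$.*

*(a) Let $w\le(1-\varepsilon)\dfrac{\log N}{\gamma}$. Uniformly over rules of width $w$, the probability of producing the complete segmentation tends to zero.*

*(b) Let $w$ be the least even integer above $(1+\varepsilon)\dfrac{\log N}{\gamma}$. With high probability, the rule in Table 1 produces the complete segmentation.*

To describe the rule, let $X=(F_j)_{j\in J}$, let $\Sigma$ be its covariance matrix, and put $\|y\|_\Sigma=(y^T\Sigma^{-1}y)^{1/2}$.

| **Algorithm** Local segmentation |
|---|
| **Input:** the magnitudes $b\in\mathbb R^J$ around an edge. |
| 1. Set $\Theta_0=4\sqrt{\log N}+w^3$. |
| 2. List all $t\in\{\pm1\}^J$ with $\lVert tb\rVert_\Sigma\le\Theta_0$. |
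| **Output:** link the edge if every listed pattern has $t_0=t_1$. |

*Table 1: A rule attaining both thresholds.*

**Remark 1.** We have $\gamma_*<\gamma$ exactly when $\rho<1/2$, that is, above the uniqueness threshold of [8, 15]. For $N=5\tau$, as in the simulations of [8], $\gamma\approx1.84$ and $\gamma_*\approx1.72$.

**Remark 2.** The rule evaluates $2^w$ quadratic forms per edge. It takes $N(\log N)^{O(1)}$ arithmetic operations in Theorem 1, and $N^{O(1)}$ in Theorem 2. We prove both parts (b) allowing an arbitrary error of at most $e^{-\gamma w}$ in each magnitude. In Theorem 1 this tolerance is a negative power of $\log N$.

Both upper bounds follow from one estimate.

**Lemma 1.** *Assume A1, fix $\varepsilon\in(0,\gamma_*)$, and let $w\to\infty$ with $w=O(\log N)$. For large $N$ and every $1\le\Theta\le e^{(\gamma_*-\varepsilon)w}$,*
$$\mathbb P\Big(\|X\|_\Sigma\le\Theta\ \text{ and }\ \min_{s\in\{\pm1\}^J,\ s_0\ne s_1}\|sX\|_\Sigma\le\Theta\Big)\le\Theta\,e^{-(\gamma-\varepsilon)w}.$$

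The constant $\gamma$ controls the probability that a wrong pattern is plausible. The constant $\gamma_*$ controls how large $\Theta$ can be taken before this becomes typical.

## 4. Segmentation with a guarantee for every signal

Call a rule *sound* if it makes no false link on any $\mathbf F\in V$. Let $d_w$ be the least degree of a polynomial that takes only the values $\pm1$ on $J$ and takes opposite values at $0$ and $1$.

**Theorem 3.** *Fix an even $w\ge2$, $\beta>0$ and $\varepsilon\in(0,1)$, and put*
$$N_*=\frac{\pi\beta}{2d_w}\,\frac{\tau^2}{\log\tau}.$$
*The following hold for all large even $\tau$.*

*(a) If $\tau<N\le(1-\varepsilon)N_*$, there is a signal with no zero entries on which every sound rule of width $w$ makes fewer than $\beta\tau$ links.*

*(b) If $N\ge(1+\varepsilon)N_*$, some sound rule of width $w$ makes more than $\beta\tau+1$ links on every nonzero signal. For $w=2$, the rule of [8, Lemma 2] does so.*

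**Remark 3.** Clearly $d_2=1$ and $d_w\le w-1$. An argument of von zur Gathen and Roche [10] gives $d_w\ge p-1$ for every prime $p\le w$. Indeed, the difference of order $p-1$ of $p$ consecutive values in $\{0,1\}$ is congruent to their sum modulo $p$. It is therefore nonzero unless the values are all equal. Hence $d_w/w\to1$.

## 5. Consequences for sign recovery

The linear system of [8] has unknown $\mathbf Z\in\mathbb C^N$. It consists of $N-\tau-1$ equations prescribing the Fourier support of $|\mathbf F|\mathbf Z$, and one equation $Z_j=Z_{j+1}$ per link. Suppose $\mathbf F$ has no zero entries. By [8, Theorem 3], an over-segmentation with $N>2\tau+M$ leaves only the multiples of $\operatorname{sign}(\mathbf F)$ as solutions. With fewer than $\tau$ links, the solution space has dimension at least two.

Under A1, Theorem 1(a) shows that this exact system fails with high probability for every rule of bounded width. Either the true signs violate an equation, or the solution space is too large. This includes the combination of the two rules of [8].

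Conversely, a signal has at most $\tau$ sign changes. For $\rho<1/3$, Theorem 1(b) therefore supplies at least $N-\tau-o(N)>2\tau+1$ correct links. A window of order $\log\log N$ then gives exact recovery from noise-free data with high probability.

For sound rules of fixed width, take $\beta=2$ in Theorem 3. The condition $N>2\tau+M$ can be ensured for all signals from $(\pi/d_w+o(1))\tau^2/\log\tau$ samples, and no fewer. Taking $\beta=1$ shows that below half this number, the system itself fails on some signal.

## 6. Discussion

Our lower bounds concern the segmentation step. They do not restrict global algorithms, or the approximate recovery that weighted least squares may achieve despite a few false links. Theorems 1 and 2 are asymptotic, and we have not estimated their second-order terms. It would be interesting to find the optimal window when the noise exceeds the tolerance in Remark 2.

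## Appendix

Constants $c,C>0$ may depend on the fixed parameters and may change from line to line. In Sections A–C we assume A1, $w\to\infty$ and $w=O(\log N)$.

### A. Filters

A *filter* is a real sequence $u$ supported in $J$. Put $\hat u(\theta)=\sum_ju_je^{\mathrm ij\theta}$. An *arc* is a proper closed arc of the circle of positive length. For an arc $B$ let $\|u\|_B=\max_B|\hat u|$. The band is $B_0=[-\alpha,\alpha]$.

**Lemma 2.** *For every filter $u$, real $\theta$ and fixed arc $B$,*
$$|\hat u(\theta)|\le e^{wg(\theta)}\|u\|_{B_0},\tag{2}$$
$$\|(ju_j)_j\|_B\le C_Bw^2\|u\|_B,\tag{3}$$
$$cw^{-1}\|u\|_{B_0}\le\sqrt{\operatorname{Var}(u\cdot X)}\le\|u\|_{B_0}.\tag{4}$$
*In particular $\Sigma$ is invertible, and for $y\in\mathbb R^J$,*
$$|u\cdot y|\le\|u\|_{B_0}\|y\|_\Sigma,\qquad \|y\|_\Sigma\le Cw\max_{\|u\|_{B_0}\le1}|u\cdot y|.\tag{5}$$

*Proof.* Inequality (2) is of Bernstein–Walsh type [11]. Extend $g$ to complex $\theta$ as $\log|x+\sqrt{x^2-1}|\ge0$, where $x=\sin(\theta/2)/\sin(\alpha/2)$. It is harmonic off the band and equals $|\operatorname{Im}\theta|/2+O(1)$. Hence $\log|\hat u|-wg$ is subharmonic and bounded above off the band. The maximum principle in the variable $e^{\mathrm i\theta}$ gives (2).

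Inequality (3) is Videnskii's inequality [3, §5.1]: on a fixed arc, differentiation increases the maximum of a trigonometric polynomial of degree $n$ by a factor at most $C_Bn^2$.

The variance in (4) is the average of $|\hat u|^2$ over the points $\theta_l=2\pi l/N$, $|l|\le\tau/2$, which lie in $B_0$. By (3), $|\hat u|\ge\|u\|_{B_0}/2$ on a subarc of length $cw^{-2}$. This subarc contains at least $cNw^{-2}$ of the points, proving (4). Finally, (5) follows by duality. ∎

Let $n=w-2$, and define the Chebyshev filter $h$ by
$$\hat h(\theta)=T_n\Big(\frac{\sin(\theta/2)}{\sin(\alpha/2)}\Big).$$
It is even and supported in $|j|\le n/2$. Also $\|h\|_{B_0}=1$, and $\hat h=\cosh(ng)$ off the band.

**Lemma 3.** *For large $w$, the numbers $(-1)^jh_j$ are nonnegative and nonincreasing in $|j|$. Moreover,*
$$h_0\asymp e^{\gamma w}/\sqrt w,\qquad |h_j|=h_0\big(1-O(j^2/w)\big).$$

*Proof.* We first derive the classical formula for the weights [9]. With $b=\cos(\alpha/2)$,
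$$\operatorname{tr}\begin{pmatrix}e^{\mathrm i\theta/2}&b\\ b&e^{-\mathrm i\theta/2}\end{pmatrix}^{n}=2\sin^n(\alpha/2)\,\hat h(\theta+\pi).$$
Expand the trace over cyclic binary words, grouped by their number $m$ of ones and number $k$ of runs of ones. For $0<m<n$, the coefficient of $e^{\mathrm i(m-n/2)\theta}$ is
$$\sum_{k\ge1}\frac nk\binom{m-1}{k-1}\binom{n-m-1}{k-1}b^{2k}.$$
Each term is nonincreasing in $|m-n/2|$. The coefficients for $m=0,n$ equal $1$, and those for $m=1,n-1$ equal $nb^2\ge1$. This proves the first claim.

The function $g$ has a unique, nondegenerate maximum at $\pi$. Laplace's method gives the estimate for $h_0$, and also
$$h_0-|h_j|=\frac1{2\pi}\int_{-\pi}^{\pi}(1-\cos j\theta)\,\hat h(\pi+\theta)\,d\theta=O\big(j^2w^{-3/2}e^{\gamma w}\big).\qquad∎$$

### B. Rigidity of sign patterns

Fix an integer $K\ge1$. Call a real polynomial $p(x)=\sum_{k<K}a_k(x/w)^k$ *normalized* if $\sum a_k^2=1$. By (3), such a polynomial satisfies $\|hp\|_{B_0}\le Cw^K$.

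**Lemma 4.** *Fix $K$ and $\eta\in(0,\gamma_*)$, and let $w$ be large. Suppose that $s\in\{\pm1\}^J$, that $p$ is normalized, and that*
$$\|hps\|_{B_0}\le A,\qquad 1\le A\le e^{(\gamma_*-\eta)w}.$$
*Then for some sign $s^0$, fewer than $K$ indices satisfy both $s_j\ne s^0$ and $|h_j|\ge Ae^{\eta w}$.*

*Proof.* We use two elementary facts.

First, call $j\in J$ *exceptional* if it is at distance less than $1/2$ from a complex root of $p$. Fewer than $K$ indices are exceptional. The maximum of $|p|$ on $[-w,w]$ lies between $c$ and $C$. Comparing linear factors with those at a maximum point gives $|p(j)|\ge cw^{-K}$ at every other $j\in J$.

Second, by Runge's theorem, for every arc $B$ there is a polynomial $Q_B$ with
$$Q_B(0)=1,\qquad |Q_B(e^{\mathrm i\theta})|\le1/2\quad(\theta\notin B).\tag{6}$$

*Step 1: $s$ is periodic on an interval near the centre.* Let $Q$ satisfy (6) for $[-\alpha/2,\alpha/2]$. Let $\chi$ be smooth, equal to $1$ on this arc, and supported in $B_0$. The $C^1$ norm of $Q(e^{\mathrm i\theta})^k(1-\chi(\theta))$ is $O(k2^{-k})$. We can therefore fix $k$ so that, writing
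$$Q(z)^k=\sum_{l=0}^Lq_lz^l,\qquad Q(e^{\mathrm i\theta})^k\chi(\theta)=\sum_{l\in\mathbb Z}r_le^{\mathrm il\theta},$$
we have $\sum_l|r_l-q_l|\le1/4$. Here $q_0=1$, $L$ is a constant, and $r_l$ decays faster than any power of $|l|$. Since $\chi$ is supported in the band,
$$\Big|\sum_lr_l\,(hps)_{j-l}\Big|\le CA\qquad\text{for all }j.\tag{7}$$

Choose an interval $I\subset[0,w^{1/3}]$ whose length and distance from the roots of $p$ are both at least $w^{1/3}/(3K)$. For $j\in I$, Lemma 3 gives
$$\frac{h_{j-l}\,p(j-l)}{h_j\,p(j)}=(-1)^l(1+o(1))\qquad(|l|\le w^{1/4}).$$
For all other $l$ this ratio is $O(w^K)$. Divide (7) by $|h_jp(j)|$, which is exponentially larger than $A$ because $\gamma_*\le\gamma$. We obtain
$$\Big|s_j+\sum_{l=1}^L(-1)^lq_ls_{j-l}\Big|\le\frac14+o(1),\qquad j\in I.$$
So on $I$ each sign is a fixed function of the preceding $L$ signs. After at most $2^L$ steps the sequence is periodic, with period at most $2^L$.

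Thus $s$ agrees with a periodic sequence $s^0\in\{\pm1\}^{\mathbb Z}$ on an interval $I'\subset I$ containing at least $w^{1/4}$ integers. The sequence $s^0$ belongs to a finite set independent of $w$.

*Step 2: the deviation from $s^0$ has about the same size on all arcs.* Put $v=hp(s-s^0)$ and $D=\max|v_j|$. We claim that for every fixed arc $B$,
$$e^{-C\log^2w}D\le\|v\|_B\le wD.\tag{8}$$
The upper bound is clear. For the lower bound, suppose $D>0$ is attained at $j_1$. We treat the case where $j_1$ lies to the right of $I'$. The other case follows by reversing indices and reflecting $B$.

Every $j$ between $I'$ and $j_1$ has $|j|\le\max\{|j_1|,w^{1/3}\}$, so $|h_j|\ge|h_{j_1}|/2$ by Lemma 3. Unless such a $j$ is exceptional, either $v_j=0$ or $|v_j|\ge c_1w^{-K}D$, for a constant $c_1\in(0,1]$. Let $j_0$ be the first index to the right of $I'$ with $|v_{j_0}|\ge c_1w^{-K}D$. Set
$$\tilde v_j=v_j\prod_{j'<j_0,\ j'\text{ exceptional}}(j-j').$$
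Then $\tilde v$ vanishes at the $\lfloor w^{1/4}\rfloor$ indices preceding $j_0$. Using (3), we also have
$$|\tilde v_{j_0}|\ge c_1w^{-K}D,\qquad \sum_j|\tilde v_j|\le w^{K+1}D,\qquad \|\tilde v\|_B\le Cw^{2K}\|v\|_B .$$
Take $m=\lceil\log^2w\rceil$. The degree of $Q_B^m$ is less than $w^{1/4}$, so the Fourier coefficient of $Q_B(e^{\mathrm i\theta})^m\,\hat{\tilde v}(\theta)$ at $j_0$ equals $\tilde v_{j_0}$. Splitting its defining integral between $B$ and the complement gives
$$c_1w^{-K}D\le C^mw^{2K}\|v\|_B+2^{-m}w^{K+1}D.$$
The last term is negligible compared with the left side, and (8) follows.

*Step 3: $s^0$ is constant.* Suppose it is not. Write $s^0_j=\sum_{\nu\in\Omega}b_\nu e^{\mathrm ij\nu}$, where $\Omega\subset(-\pi,\pi]$ is finite and all $b_\nu\ne0$.

Some $\nu\in\Omega$ has $|\nu|\ge\pi/2$. Otherwise $(\sum b_\nu e^{\mathrm ix\nu})^2-1$ would have frequencies in $(-\pi,\pi)$ and vanish on $\mathbb Z$. It would then vanish on $\mathbb R$, making $s^0$ constant. Consequently
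$$G(\theta)=\max_{\nu\in\Omega}g(\theta+\nu)\qquad\text{satisfies}\qquad \max_{B_0}G\ge\gamma_* .$$
For $\nu\ne\nu'$, an equality $g(\theta+\nu)=g(\theta+\nu')>0$ forces $2\theta+\nu+\nu'\in2\pi\mathbb Z$. So where $G>0$, a single $\nu$ attains the maximum, except at finitely many points. In particular, $G$ is not constant on any arc where it is positive.

We claim that for every fixed arc $B$ on which $G>0$, uniformly in $p$,
$$\|hps^0\|_B=\exp\big(w\max_BG+o(w)\big).\tag{9}$$
The transform of $hps^0$ is $\sum_\nu b_\nu\widehat{hp}(\theta+\nu)$, so the upper bound follows from (2).

For the lower bound, differentiate $\hat h=\cosh(ng)$. Uniformly on compact sets off the band,
$$\widehat{hp}(\theta)=\tfrac12e^{ng(\theta)}\Big(\sum_{k<K}a_k\big(-\mathrm ig'(\theta)\big)^k+o(1)\Big).$$
Choose a subarc of $B$ on which $G$ is as close as desired to $\max_BG$ and one $\nu$ strictly dominates. Since $g'$ is analytic and nonconstant off the band, this subarc contains $K$ points with distinct values of $g'(\theta+\nu)$. Their Vandermonde matrix is invertible. Hence for every normalized $p$, the sum in parentheses, evaluated at $\theta+\nu$, has modulus at least $c$ at one of these points. The other frequencies contribute exponentially less. This proves (9).

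Now choose arcs $B_1,B_2\subset B_0$ on which $G>\gamma_*-\eta$, with $\max_{B_1}G\ne\max_{B_2}G$. We have $v=hps-hps^0$ and $\|hps\|_{B_0}\le e^{(\gamma_*-\eta)w}$. Therefore (9) also holds for $v$ on both arcs. Then $\|v\|_{B_1}$ and $\|v\|_{B_2}$ differ by an exponential factor, contradicting (8).

*Step 4: conclusion.* As $s^0$ is constant, $\|v\|_{B_0}\le A+Cw^K$. By (8), $D\le Ae^{C\log^2w}$. If $j$ is not exceptional and $s_j\ne s^0$, then $|h_j|\le Cw^KD<Ae^{\eta w}$. ∎

**Proof of Lemma 1.** Put $\eta=\varepsilon/4$ and $A=\Theta e^{\eta w}$. Fix $K$ with $K\eta/2>\gamma+1$. We divide the patterns with $s_0\ne s_1$ into two deterministic classes.

The first class consists of those with $\|hps\|_{B_0}>A$ for all normalized $p$. For such an $s$, consider the Gaussian vector
$$Y_k=\sum_jh_j(j/w)^ks_jX_j,\qquad0\le k<K.$$
By (4), its covariance is at least $(cA/w)^2$ times the identity. By (5), the event $\|sX\|_\Sigma\le\Theta$ forces $|Y_k|\le Cw^K\Theta$ for all $k$. Its probability is thus at most
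$$\big(Cw^{K+1}e^{-\eta w}\big)^K\le e^{-(\gamma+1)w}.$$
There are at most $2^w$ patterns, so this class contributes at most $e^{-\gamma w}$.

For a pattern in the second class, Lemma 4 gives a sign $s^0$ such that
$$S=\{j:\ s_j\ne s^0,\ |h_j|\ge Ae^{\eta w}\}$$
has fewer than $K$ elements. Since $Ae^{\eta w}<|h_1|\le h_0$, the set $S$ contains $0$ or $1$.

Except with probability $2we^{-w^2/2}$, all $|X_j|\le w$. Suppose also that $\|X\|_\Sigma$ and $\|sX\|_\Sigma$ are at most $\Theta$. Then (5) and the identity
$$h\cdot X-s^0\,h\cdot(sX)=2\sum_{s_j\ne s^0}h_jX_j$$
give
$$\Big|\sum_{j\in S}h_jX_j\Big|\le2w^2\Theta e^{2\eta w}.\tag{10}$$
Pick $j_0\in S\cap\{0,1\}$. Multiplying $h\mathbf 1_S$ by $\prod_{j'\in S\setminus\{j_0\}}(j-j')$ leaves a single term, of modulus at least $|h_1|$. Hence (3) gives $\|h\mathbf 1_S\|_{B_0}\ge w^{-C}e^{\gamma w}$. By (4), the event (10) has probability at most $w^C\Theta e^{(2\eta-\gamma)w}$.

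This event depends on $s$ only through $S$, and there are at most $w^K$ such sets. Adding the contributions proves the lemma. ∎

### C. Proofs of Theorems 1 and 2

**Proof of Theorems 1(b) and 2(b).** By (2), every filter satisfies $|u_j|\le e^{\gamma w}\|u\|_{B_0}$. By (5), errors of size $e^{-\gamma w}$ in the magnitudes therefore change each $\|tb\|_\Sigma$ by at most $Cw^2$.

The variable $\|X\|_\Sigma^2$ has the $\chi^2_w$ distribution. With probability at least $1-N^{-7}$, all $N$ windows have $\Sigma$-norm at most $\sqrt w+4\sqrt{\log N}$. On this event the true pattern is listed at every edge, so no link is false.

On the same event, a missed edge yields a pattern $s=t\operatorname{sign}(X)$ with $s_0\ne s_1$ and $\|sX\|_\Sigma\le2\Theta_0$. In both theorems, $2\Theta_0\le e^{(\gamma_*-2\eta)w}$ for every sufficiently small fixed $\eta>0$ and large $N$. By Lemma 1, a given edge is missed on this event with probability at most
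$$2\Theta_0e^{-(\gamma-\eta)w}.$$
In Theorem 1 this is at most $e^{-\eta w}$, so Markov's inequality gives $o(N)$ missed edges. In Theorem 2 it is $o(1/N)$ for small $\eta$, so with high probability no edge is missed. ∎

The lower bounds need a passage from the expected number of errors to the existence of one.

**Lemma 5.** *Let $E_j$ be an event determined by $(F_{j+k})_{k\in J}$. Put $U=\sum_j\mathbf 1_{E_j}$ and $\mu=\mathbb EU$. Conditionally on $\|\mathbf F\|^2=N$, the mean of $U$ is $(1+o(1))\mu+o(1)$. If $\mu\ge N^c$ for a fixed $c>0$, the conditional probability of $U=0$ tends to zero. Both statements are uniform in the events.*

*Proof.* Apply filters $u,u'$ to windows at cyclic distance $k\ge1$. The covariance of the outputs is the average of $\hat u(\theta_l)\overline{\widehat{u'}(\theta_l)}e^{\pm\mathrm ik\theta_l}$. Summation by parts and (3) bound it by $Cw^2\|u\|_{B_0}\|u'\|_{B_0}/k$. By (4), their correlation is at most $Cw^4/k$.

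For jointly Gaussian vectors, the maximal correlation of square-integrable functions equals that of linear functions [7]. Summing over pairs of windows gives
$$\operatorname{Var}U\le Cw^4(\log N)\,\mu .$$

Conditioning on the norm replaces a standard Gaussian vector in dimension $m=\tau+1$ by a uniform point on the sphere of radius $\sqrt m$. Two windows depend on $k\le2w$ orthonormal coordinates. The conditional density of these coordinates is proportional to $(1-|x|^2/m)_+^{(m-k-2)/2}$. Its ratio to the Gaussian density is bounded everywhere, and is $1+o(1)$ for $|x|\le\log N$. The remaining region has probability $O(N^{-3})$.

Hence the first two conditional moments of $U$ are $1+o(1)$ times the Gaussian ones, plus $o(1)$. Chebyshev's inequality completes the proof. ∎

For both lower bounds we may take $w$ to be the largest permitted even integer. We condition on $\|\mathbf F\|$ and rescale so that $\|\mathbf F\|^2=N$. Each decision is then a function of the window magnitudes alone. The bounds below are uniform over such functions, so they can be averaged over the norm. By Lemma 5, it suffices to estimate means under the Gaussian law. Let $\varphi$ be the density of $X$.

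**Proof of Theorem 1(a).** Consider the pattern
$$s^\star_j=\sqrt2\cos(\pi j/2+\pi/4).$$
It takes the values $\pm1$, has $s^\star_0\ne s^\star_1$, and has frequencies $\pm\pi/2$. By (1) and (2), $\|us^\star\|_{B_0}\le\sqrt2e^{\gamma_*w}\|u\|_{B_0}$ for every filter $u$. Then (5) gives
$$\|s^\star x\|_\Sigma\le Cwe^{\gamma_*w}\|x\|_\Sigma .$$
Since $e^{2\gamma_*w}\le(\log N)^{1-\varepsilon}$, whenever $\|x\|_\Sigma\le w$ we have
$$\varphi(s^\star x)\ge\delta\varphi(x),\qquad\delta=\exp\big(-Cw^4e^{2\gamma_*w}\big)=N^{-o(1)}.$$
Also $\mathbb P(\|X\|_\Sigma>w)\le1/w$.

The map $x\mapsto s^\star x$ preserves Lebesgue measure and the decision of the rule. It exchanges correct and false links. Therefore, at each edge,
$$\mathbb P(\text{false link})\ge\frac\delta2\Big(\mathbb P(\text{link})-\frac1w\Big).$$
If the expected number of links is at most $2N/w$, Lemma 5 and Markov's inequality show that there are fewer than $\beta N$ links with high probability. Otherwise the expected number of false links is at least $\delta N/(2w)=N^{1-o(1)}$. By Lemma 5, a false link then occurs with high probability. ∎

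**Proof of Theorem 2(a).** Given the other coordinates of $X$, the variable $X_0$ is Gaussian with some mean $\xi$ and a deterministic variance $\varsigma^2$. The residual $X_0-\xi$ is the output of a filter with $u_0=1$. By (2) and (4), $\varsigma\ge cw^{-1}e^{-\gamma w}$.

The variable $\xi$ is centred Gaussian with variance at most one, so $\mathbb P(|\xi|\le\varsigma)\ge c\varsigma$. On this event, the minimum of the densities of $\mathcal N(\xi,\varsigma^2)$ and $\mathcal N(-\xi,\varsigma^2)$ has integral at least $c$.

Let $x'$ be $x$ with coordinate $0$ negated. For almost every $x$, the rule is wrong on exactly one of $x$ and $x'$. Hence an edge is missed or falsely linked with probability at least
$$\frac12\int\min\{\varphi(x),\varphi(x')\}\,dx\ge cw^{-1}e^{-\gamma w}.$$
The expected number of errors exceeds $N^{\varepsilon/2}$, and Lemma 5 applies. ∎

### D. Proof of Theorem 3

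Write $d=d_w$ and $\varrho=\tau/N$, and define
$$R(F)^2=\frac{\tau+1}N\|\mathbf F\|^2=\frac{\tau+1}{2\pi}\int_0^{2\pi}F^2 .$$
The Cauchy–Schwarz and Bernstein inequalities give
$$\max|F|\le R(F),\qquad\max|F^{(k)}|\le(\tau/2)^k\max|F|,\qquad|\Delta^kF_j|\le(\pi\varrho)^kR(F).\tag{11}$$

**Proof of (a).** Let $\lambda=4(1+\varepsilon)d\log\tau/\tau$ and
$$F(\omega)=T_\tau\Big(\frac{\cos((\omega-\omega_0)/2)}{\cos(\lambda/4)}\Big),$$
where $\omega_0$ is chosen so that no sample vanishes. This is a trigonometric polynomial of degree $\tau/2$. It satisfies $|F|\le1$ outside an arc of length $\lambda$, and
$$R(F)\ge\max|F|=\tau^{(1+\varepsilon)d+o(1)}.$$
The number of edges whose window spans a point of this arc is at most
$$\frac{N\lambda}{2\pi}+w+1\le(1-\varepsilon^2)\beta\tau+w+1<\beta\tau .$$
We show that a sound rule links no other edge.

Fix $\eta>0$. Each point outside the arc lies in an interval of length $\tau^{-1-\eta}$ on which $|F|\le1$. By (11), on this interval $F$ is within $1$ of its Taylor polynomial at that point, taken of a large fixed degree. Markov's inequality for that polynomial gives $|F^{(k)}|\le C\tau^{(1+\eta)k}$ at the point, for $k<w$. Since $\eta$ is arbitrary, $|\Delta^kF|\le\tau^{o(1)}\varrho^k$ within each remaining window.

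On such a window put $y=sF$, where $s$ is a sign pattern of degree $d$ that changes sign at the edge. The product rule for differences gives
$$\varrho^{-k}|\Delta^ky|\le\tau^{o(1)}\varrho^{-d}\le\tau^{d+o(1)},\qquad 0\le k<w.\tag{12}$$

Consider the $w$ functionals $H\mapsto\varrho^{-k}\Delta^kH$ on $V$, evaluated at the left end of the window. They determine $H$ on the window. With respect to the norm $R$, their Gram form is
$$\frac1{\tau+1}\sum_{|l|\le\tau/2}\Big|\sum_{k<w}a_k\zeta_l^k\Big|^2,\qquad\zeta_l=\frac{e^{2\pi\mathrm il/N}-1}{\varrho}.$$
All $|\zeta_l|\le\pi$, and a disc of small radius $r$ contains at most $C(r\tau+1)$ of these points. At least half of them are therefore at distance at least $c$ from every root of $\sum a_kz^k$. It follows that the form is at least $c\sum a_k^2$, uniformly in $N$.

By (12), some $H\in V$ equals $y$ on the window and has $R(H)\le\tau^{d+o(1)}<R(F)$. Since $\dim V>w$, we can add a signal vanishing on the window to make $R(H)=R(F)$. The rule now receives identical data from $F$ and $H$, and one of them changes sign at the edge. A sound rule cannot link it. ∎

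**Proof of (b).** Write $R=R(F)$. Link edge $j$ when
$$|F_j|>(\pi\varrho)^dR\qquad\text{and}\qquad\big||F_{j+k}|-|F_j|\big|\le2^{-w}|F_j|\quad\text{for all }k\in J.\tag{13}$$

Suppose such a link is false. The polynomial interpolating the signs on the window has some degree $k$ with $d\le k<w$. Its $k$th difference is a nonzero even integer. Thus
$$|\Delta^kF|\ge(2-2^{k-w})|F_j|\ge|F_j|$$
within the window. This contradicts (11) and (13), since $\pi\varrho\le1$ for large $\tau$. The rule is therefore sound.

To count its links, put $\ell=\tau^{-d}(\log\tau)^{d+1}R$, which exceeds $(\pi\varrho)^dR$ for large $\tau$. Divide the circle into $\lceil\tau^{3/2}\rceil$ equal cells. Each contains at least $\tau^{1/3}$ samples. By (11), on each cell $F$ is within $\ell$ of a Taylor polynomial $P$ of degree at most $2d$. Call the cell *high* if $\max|F|\ge\ell\log\tau$ on it.

Let $\delta=1/\log\log\tau$. From a high cell, discard the points within $\delta$ cell lengths of its ends or of a complex root of $P$. This removes a fraction $o(1)$ of its samples. At the remaining points,
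$$|P|\ge(\delta/2)^{2d}\max_{\rm cell}|P|,$$
so $|P|/\ell\to\infty$. Moreover, $P$ changes by a factor $1+o(1)$ across a window. Hence (13) holds at these points. If the high cells have total length $\lambda$, the rule makes at least $(1-o(1))N\lambda/(2\pi)$ links.

Suppose it makes at most $\beta\tau+1$ links. Then
$$\lambda\le\frac{4d+o(1)}{1+\varepsilon}\,\frac{\log\tau}\tau .$$
The sharp Remez inequality [14] concerns a polynomial of degree at most $\tau$ that is bounded by $1$ on the unit circle outside a set of length $\lambda$. It states that the polynomial is bounded on the whole circle by $T_\tau(\sec(\lambda/4))$. Applied to $e^{\mathrm i\tau\omega/2}F(\omega)/(\ell\log\tau)$, it gives
$$\max|F|\le\ell\log\tau\cdot e^{(1+o(1))\tau\lambda/4}\le R\,\tau^{-d\varepsilon/(1+\varepsilon)+o(1)} .$$
Splitting the integral that defines $R$ between the high cells and the rest, we obtain
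$$R^2\le(\tau+1)\big(\lambda\max|F|^2+\ell^2\log^2\tau\big)=o(R^2).$$
This is impossible for a nonzero signal.

Finally, the sound rule of [8, Lemma 2] links edge $j$ when $|F_j|+|F_{j+1}|$ exceeds a threshold equal to $(\pi/\sqrt3+o(1))\varrho R$. For $w=2$ and large $\tau$, it therefore makes every link that (13) makes. ∎
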